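# How Long Private Layers Hide Data: Tight Reconstruction Hardness in Multiparty Minimax Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative adversarial network (GAN) can be trained on secret-shared data at moderate cost if its generator is public. Nguyen, Ren, Nie and Trieu argued that two private linear discriminator layers and a small learning rate then prevent data reconstruction, and conjectured the same for deeper discriminators. Their proof treats one update and an attacker who guesses uniformly. We analyze multi-step training against unbounded attackers, for data with a Gaussian private component. (1) For any architecture with a secret Gaussian first layer, we determine the optimal reconstruction error from everything outside that layer, provided the width and run length are small relative to the dimension $d$. (2) For linear discriminators of any depth and first-layer width $l=o(d)$, hardness at radius $\epsilon$ can be maintained for exactly $(1+o(1))\,l/\epsilon^2$ iterations. Beyond this point a polynomial-time attack succeeds, however small the learning rate. Periodically resampling the first layer extends hardness to exponentially many iterations. (3) For Leaky-ReLU discriminators of any depth and small learning rates, one private layer protects $\Omega(l)$ released gradients.

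**Keywords:** secure machine learning, minimax training, multiparty computation, reconstruction hardness

## 1 Introduction

**Background.** Multiparty computation (MPC) lets servers train a GAN without seeing the data, but it is slow. Nguyen et al. [11] reduce the cost by making the generator public. Their Protocol 1 (P1) keeps the whole discriminator private, and their Protocol 2 (P2) keeps only its first layers private. Both release gradients of the discriminator with respect to its input, and these gradients depend on the data.

The main security theorem of [11], its Proposition 2, concerns the discriminator $\sigma(a^TBx)$. It asserts $(\epsilon,\delta)$-reconstruction hardness whenever the learning rate satisfies $\alpha_t\le c\,\epsilon^{-1}\delta^{1/d}$. The proof exhibits many inputs consistent with one update, and then assumes that the attacker guesses uniformly in a ball. It does not cover better attackers, or attackers who combine updates. We therefore ask:

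*How accurately can the best attacker reconstruct the data, and for how many iterations do private layers prevent this?*

**Problem formulation.** Our setting has three parts.

*Training protocol:* The servers run P1 or P2. We treat MPC as an ideal functionality with exact arithmetic. The first layer is initialized inside this functionality.

*Threat model:* The attacker is semi-honest, is computationally unbounded, and knows the data distribution. The samples are
$$x_s=\mu_s+g_s,\qquad g_s\sim\mathcal N(0,I_d/d)\ \text{independently},\qquad s\in[N].$$
The vectors $\mu_s$ are arbitrary and known to the attacker. The guess $\mu_s$ has error about $1$, so the meaningful radii are $\epsilon\in(0,1)$.

*Reconstruction hardness:* We use a statistical version of the definition in [11].

**Definition 1.1.** An attacker who outputs $\hat x_1,\dots,\hat x_N$ *succeeds* if $\|\hat x_s-x_s\|\le\epsilon$ for some $s$. A protocol is *$(\epsilon,\delta)$-hard* if every attacker succeeds with probability at most $\delta$.

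For $\delta<1/2$ this implies hardness in the sense of [11]. Our attacks run in polynomial time and succeed with probability tending to one, so they violate both definitions.

**Contributions.** We prove three groups of results.

1. *The optimal error for general architectures.* No attacker does substantially better than an explicit least-squares residual, and this residual is attained when only the first layer is private (Prop. 1). This yields a learning-rate condition of the form $\alpha\le c/\epsilon$ for any depth and activation (Prop. 2).

2. *A sharp threshold.* Our main result (Prop. 4) treats the linear model of [11] at every depth, with centered data. A suitable initialization is hard for $(1-o(1))\,l/\epsilon^2$ iterations, and an attack succeeds after $(1+o(1))\,l/\epsilon^2$ iterations. The learning rates may sum to any $o((d/l)^{1/4})$. Wider layers also fail in long runs (Prop. 5), so the theorem of [11] cannot be read as a guarantee for unrestricted training. A periodic refresh restores hardness for $e^{\Omega(l)}$ iterations (Prop. 6).

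3. *Deep nonlinear discriminators.* For Leaky-ReLU networks of any depth, with minibatches and a trained generator, one private layer gives hardness for $\Omega(l)$ released gradients at small learning rates, if the generated inputs are well separated (Prop. 7). Together with Prop. 4, this proves the depth conjecture of [11] over the stated horizons.

**Difference from standard privacy.** Our probabilities are taken over the data and the secret initialization. No noise is added to gradients, and we claim neither differential privacy (DP) nor protection from membership inference.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $s_{\min}$ for the least singular value, $e_i$ for a coordinate vector, and $\sigma$ for the sigmoid. For a subspace $V\subseteq\mathbb R^d$, $\mathcal O(V)$ is the group of orthogonal maps fixing $V$ pointwise.

## 2 Related Work

### 2.1 Reconstruction Attacks and Lower Bounds

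Weight gradients can reveal training inputs, both in practice [4] and provably [14]. Lower bounds on reconstruction error are known under gradient defenses [10] and under DP [5], where a sharp transition was recently established [3]. In our setting the first-layer weights and their gradients are hidden, while input gradients are released exactly.

### 2.2 Secret Linear Maps

Ye et al. [15] and Semenov et al. [12] showed that rotating both the data and a private first layer leaves the transcript of split learning unchanged. We start from this symmetry. Released input gradients break it, and Prop. 1 measures how much of it remains. Exposing a rotation-invariant matrix one query at a time is a standard method in query lower bounds; see [2].

Arora, Cohen and Hazan [1] observed that linear depth preconditions gradient descent. Here the preconditioner contains a secret Wishart-type matrix. Hu et al. [7] proved that multiplication by a Wishart matrix is DP for one vector under an alignment condition, but is not DP for matrix queries. They do not determine the reconstruction error when the matrix is reused.

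Two earlier attack ideas are related to ours: removing a shared low-rank mask [8], and undoing a secret linear map by matching covariances [9]. Our refresh resembles the resampling of random projections in [6].

### 2.3 Random Matrix Tools

We use the following standard facts [13, Cor. 5.35, Sec. 5.2.2, Rem. 5.40].

**(F1)** A $p\times q$ standard Gaussian matrix with $p\ge q$ has all singular values within $\sqrt q+u$ of $\sqrt p$, except with probability $2e^{-u^2/2}$.

**(F2)** The unit sphere of $\mathbb R^q$ has a $1/4$-net of size at most $9^q$. For any matrix $M$, $\|M\|\le2\max v^TMu$, where $u$ and $v$ range over such nets.

**(F3)** For $T\ge d$ i.i.d. vectors in $\mathbb R^d$ of subgaussian norm $O(1)$, the empirical and true second moment matrices differ by $O(\sqrt{d/T})$ in norm, except with probability $2e^{-\Omega(d)}$.

## 3 Learning Architecture and Protocols

### 3.1 Protocols P1 and P2

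The discriminator is $D(x)=\sigma(f(Bx;\phi))$. Here $B\in\mathbb R^{l\times d}$ is the first-layer weight matrix, and $\phi$ collects all other parameters. Unless stated otherwise, $B_0$ has i.i.d. $\mathcal N(0,\nu^2/d)$ entries and is independent of the data. The value $\phi_0$ and all public randomness are independent of $(B_0,g_1,\dots,g_N)$.

A run is a fixed sequence of three kinds of operations.

- *Generation* produces a public input $\tilde x$ from public information. This occurs $m$ times.
- A *discriminator update* takes a gradient step on the cross-entropy loss of a batch of authentic and generated inputs. Each input $x$ adds a term $bx^T$ to $B$. The vectors $b$ and the change in $\phi$ depend only on $\phi$ and the pre-activations $Bx$ of the batch. Each $x_s$ is used once, and we write $b_s$ for its vector.
- A *release* publishes $w_j=B^Ta_j$, where $a_j=\nabla_zf(B\tilde x;\phi)$ for a generated $\tilde x$ and $z$ denotes the first argument of $f$. This occurs $n$ times.

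We put $k=l+N+m+n$.

### 3.2 Linear Discriminator

For depth $L\ge2$, let $f(z;\phi)=W_L\cdots W_2z=\langle a(\phi),z\rangle$, with $\phi_0$ deterministic. In this model the data are centered, so $x_t=g_t$. As in the analysis of [11], iteration $t\in[T]$ uses one authentic sample, and takes a gradient step on $-\log D(x_t)$. With learning rate $\alpha_t>0$ and $\eta_t=\alpha_t(1-D_{t-1}(x_t))$, this gives
$$B_t=B_{t-1}+\eta_ta_{t-1}x_t^T,\qquad \phi_t=\phi_{t-1}+\eta_t\,a'(\phi_{t-1})^TB_{t-1}x_t,\tag{1}$$
where $a_t=a(\phi_t)$ and $a'$ is the Jacobian. The releases are $w_t=B_t^Ta_t$ for $0\le t\le T$, and $m=T+1$. The case $L=2$ is the model of [11, Prop. 2], whose attacker also learns every $w_t$.

The upper layers are *regular* if initially $\|W_i\|=O(1)$ for all $i$ and $\|a_0\|=\Omega(1)$. They are *normalized* if initially $\|W_i\|\le1$ and $\|a_0\|=1$. Orthogonal middle layers with a unit last layer are normalized.

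### 3.3 Refreshed Protocol

For normalized linear discriminators we also consider training in blocks with a common learning-rate schedule. Before each block, let $\bar w$ be the projection of the latest release onto the ball of radius $\nu$, with $\bar w=0$ before the first block. The servers draw a fresh secret $B'$ with i.i.d. $\mathcal N(0,\nu^2/d)$ entries and set
$$\phi\leftarrow\phi_0,\qquad B\leftarrow a_0\bar w^T+(I-a_0a_0^T)B'.$$
Then $B^Ta_0=\bar w$. Apart from the projection, a refresh leaves the function $D$ unchanged.

## 4 Reconstruction Hardness

We first reduce reconstruction to a least-squares problem. We then solve this problem for linear discriminators and bound it for Leaky-ReLU discriminators.

### 4.1 Threat Model

Our hardness results grant the attacker the *full view*: all generated inputs, all releases, all values of $\phi$, and all pre-activations, including those of authentic samples. This is the view in P2 with one private layer. It determines the views in P1 and in P2 with more private layers. The attacks in Sec. 4.3 use only the vectors $w_t$ and public hyperparameters.

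### 4.2 Connection between Reconstruction Hardness and Least Squares

The matrix $\Phi=[B_0^T/\nu,\ g_1,\dots,g_N]\in\mathbb R^{d\times(l+N)}$ has i.i.d. $\mathcal N(0,1/d)$ entries. Let $A$ have columns $a_j$. Set $K_{sj}=\langle b_s,a_j\rangle$ if $x_s$ was used before release $j$, and $K_{sj}=0$ otherwise. Unrolling the updates of $B$ gives
$$w_j=\Phi Ce_j+p_j,\qquad C=\begin{pmatrix}\nu A\\K\end{pmatrix},\tag{2}$$
where $p_j$ is a linear combination of the $\mu_s$ and previously generated inputs. The full view determines $C$ and every $p_j$. Define the *residual*
$$r_s=\min_v\|e_{l+s}-Cv\|=\min_v\sqrt{\nu^2\|Av\|^2+\|e_s-Kv\|^2}\ \le\ 1.$$

**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\theta\in(0,1/2]$ and $k\le c_0\theta^2d$.*

*(a) For every attacker, with probability at least $1-3e^{-c_0\theta^2d}$, we have $\|\hat x_s-x_s\|\ge(1-\theta)r_s$ for all $s$.*

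*(b) With the same probability, a polynomial-time attacker with the full view achieves $\|\hat x_s-x_s\|\le(1+\theta)r_s$ for all $s$.*

*Proof.* By (F1), the singular values of $\Phi$ lie in $[1-\theta/2,1+\theta/2]$ except with probability $2e^{-\theta^2d/32}$.

For (b), the attacker finds the minimizer $v$ in the definition of $r_s$ and outputs $\mu_s+\sum_jv_j(w_j-p_j)$. The error is $\|\Phi(Cv-e_{l+s})\|\le(1+\theta)r_s$.

For (a), fix all randomness other than $\Phi$, including the attacker's coins. Call the means, the generated inputs and the final guesses *public vectors*. We process the means first, then the run, then the guesses. Let $V$ be the span of the public vectors and releases processed so far. Always $\dim V\le2k\le d/2$.

*Step 1: the remaining symmetry.* We begin by revealing $\Gamma=\Phi^T\Phi$, and we maintain two properties:

- (i) the revealed information determines the view so far, and determines $\Phi^Tp$ for every $p\in V$;
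- (ii) given this information, the law of $\Phi$ is invariant under left multiplication by $\mathcal O(V)$.

Both hold initially, when $V=\{0\}$. We check the three possible operations.

A new public vector $p$ is determined by the past. Let $q$ be the unit vector along its component orthogonal to $V$, with $q=0$ if $p\in V$. Reveal $\Phi^Tq$. This quantity is invariant under the subgroup $\mathcal O(V+\mathbb Rq)$, so conditioning on it preserves invariance under that subgroup. Both properties therefore hold for the enlarged space.

A discriminator update reveals nothing new. Each pre-activation is a known combination of inner products among the columns of $\Phi$ and vectors of $V$. These inner products are determined by $\Gamma$ and (i).

For the same reason, $Ce_j$ is known before release $j$. By (2), the release amounts to revealing $y=\Phi Ce_j$. Since $\Phi^Ty=\Gamma Ce_j$, property (i) persists. For (ii), condition on the past and write $\Phi=O\Phi'$, where $\Phi'$ has the same law as $\Phi$ and $O$ is an independent Haar element of $\mathcal O(V)$. Given $\Phi'$ and $y=O\Phi'Ce_j$, the matrix $O$ is uniform on a coset $\mathcal O(V+\mathbb Ry)O_0$. Hence (ii) holds for $V+\mathbb Ry$.

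*Step 2: public vectors are nearly orthogonal to $\Phi$.* Let $Q$ have as its columns the $2N+m$ vectors $q_i$ from Step 1. Its nonzero columns are orthonormal. Condition on a value of $\Gamma$ with $\|\Gamma\|\le4$, and fix unit vectors $u$ and $v$.

Just before $\Phi^Tq_i$ is revealed, (ii) shows that the component of $\Phi u$ in $V^\perp$ is spherically symmetric. It has norm at most $2$ and lies in a space of dimension at least $d/2$. A coordinate $\xi$ of a uniform unit vector in dimension $d'$ satisfies $\mathbb Ee^{t\xi}\le e^{t^2/(2d')}$. Therefore
$$\mathbb E\big[e^{t\,q_i^T\Phi u}\mid\text{past}\big]\le e^{4t^2/d}\qquad(t\in\mathbb R).$$
Iterating gives $\mathbb Ee^{t\,v^TQ^T\Phi u}\le e^{4t^2/d}$, and so $\Pr[v^TQ^T\Phi u>\theta/4]\le e^{-\theta^2d/256}$. By (F2),
$$\Pr\big[\|Q^T\Phi\|>\theta/2\big]\le9^{3k}e^{-\theta^2d/256}\le e^{-c_0\theta^2d}$$
when $c_0$ is small enough.

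*Step 3: the distance bound.* By (2), the final space $V$ is the sum of the ranges of $Q$ and $\Phi C$. It contains $\mu_s$ and $\hat x_s$. On the two good events above,
$$\|\hat x_s-x_s\|\ge\operatorname{dist}(g_s,V)=\min_v\|(I-QQ^T)\Phi(e_{l+s}-Cv)\|\ge\big(s_{\min}(\Phi)-\|Q^T\Phi\|\big)r_s\ge(1-\theta)r_s.\qquad\square$$

Let $\alpha$ bound the discriminator's learning rates. Let $\Lambda$ bound $\|\nabla_zf\|$ at the authentic samples when they are used. If $A$ is injective, let $\kappa=\|A\|/s_{\min}(A)$. Both $\Lambda$ and $\kappa$ may depend on the run.

**Proposition 2.** *If $A$ is injective, then*
$$r_s\ge\big(1+\kappa^2\alpha^2\Lambda^2/\nu^2\big)^{-1/2}\quad\text{for all }s.\tag{3}$$
*Suppose also that $\epsilon\le1/2$ and $k\le c_0d/16$. Then the probability that an attacker succeeds while $A$ is injective and $\alpha\le\nu/(2\kappa\Lambda\epsilon)$ is at most $3e^{-c_0d/16}$.*

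*Proof.* The cross-entropy loss is $1$-Lipschitz in the logit, so $\|b_s\|\le\alpha\Lambda$. For any $v$ we have $(Kv)_s=\langle b_s,Av'\rangle$, where $v'$ is $v$ with some coordinates set to zero. Thus $|(Kv)_s|\le\kappa\alpha\Lambda\|Av\|$, and
$$1\le|1-(Kv)_s|+\frac{\kappa\alpha\Lambda}{\nu}\cdot\nu\|Av\|.$$
Cauchy–Schwarz gives (3). Under the condition on $\alpha$, it follows that $r_s\ge2\epsilon/\sqrt{1+4\epsilon^2}\ge\sqrt2\,\epsilon$. Now apply Prop. 1 with $\theta=1/4$, using $3\sqrt2/4>1$. $\square$

**Remarks.** For one release, either $\kappa=1$, or $a_1=0$ and $r_s=1$. So every discriminator whose upper part $f$ stays $\Lambda$-Lipschitz is $(\epsilon,3e^{-c_0d/16})$-hard when $\alpha\le\nu/(2\Lambda\epsilon)$. This has the form of the bound in [11], and it holds for all such architectures and all attackers. However, $A$ cannot be injective after more than $l$ releases. The next section shows that this limit reflects a real loss of privacy.

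### 4.3 Privacy under a Public Generator

We now use the linear model of Sec. 3.2 with fixed depth $L$. Define
$$z_t=B_{t-1}x_t,\qquad h_t=\frac{a_t-a_{t-1}}{\eta_t},\qquad y_t=\frac{w_t-w_{t-1}}{\eta_t},$$
and let $X,Z,H,Y$ have columns $x_t,z_t,h_t,y_t$. By (1), $h_t=J_tz_t$, where
$$J_t=\Big(\int_0^1a'\big(\phi_{t-1}+u(\phi_t-\phi_{t-1})\big)\,du\Big)a'(\phi_{t-1})^T.$$
Put $J_0=a'(\phi_0)a'(\phi_0)^T$. Equation (1) also gives $y_t=B_{t-1}^Th_t+\langle a_{t-1},a_t\rangle x_t$. Hence
$$Y=B_0^TH+XU,\tag{4}$$
where $U$ is upper triangular, $U_{tt}=\langle a_{t-1},a_t\rangle$, and $U_{st}=\eta_s\langle a_{s-1},h_t\rangle$ for $s<t$.

Props. 3, 4 and 6 concern the regime
$$l\to\infty,\qquad\omega:=\sqrt{l/d}\to0,\qquad\zeta:=\bar\alpha(\nu+\bar\alpha)\omega\to0,\qquad\text{where }\bar\alpha:=\sum_{t\le T}\alpha_t.\tag{5}$$
We first control the training dynamics. Let $E\in\mathbb R^{d\times l}$ be a function of $B_0$ whose columns are orthonormal and span a space containing the rows of $B_0$.

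**Proposition 3.** *Assume (5), $T=O(l)$, and regular upper layers. Let $B_0$ be any matrix independent of the data with $\|B_0\|\le2\nu$. With probability $1-e^{-\Omega(l)}$, the singular values of $[E,X]$ are $1+O(\omega)$, and*
$$\|H\|=O\big((\nu+\bar\alpha)\omega\big),\qquad\big\|U-\|a_0\|^2I\big\|=O(\zeta),\qquad\|H-J_0B_0X\|=O\big(\zeta(\nu+\bar\alpha)\omega+\bar\alpha\omega\big).$$

*Proof.* By (F1), with the stated probability $\|X^TX-I\|=O(\omega)$ and $\|E^TX\|=O(\omega)$. This proves the first claim and gives $\|B_0X\|=O(\nu\omega)$. The rest of the argument is deterministic.

The map $a$ is multilinear in the layers. On the Euclidean unit ball around $\phi_0$, it and its first two derivatives are therefore $O(1)$, independently of the widths.

Suppose $\phi_0,\dots,\phi_{t-1}$ lie in this ball. The first $t$ columns of $Z-B_0X$ form the matrix $\sum_{s<t}\eta_sa_{s-1}\psi_s^T$, where $(\psi_s)_j=\langle x_s,x_j\rangle\mathbf 1[s<j\le t]$. Since $\|\psi_s\|\le\|X^TX-I\|$, these columns satisfy
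$$\|Z-B_0X\|=O(\bar\alpha\omega),\qquad\|Z\|=O\big((\nu+\bar\alpha)\omega\big).\tag{6}$$
By (1), $\sum_{s\le t}\|\phi_s-\phi_{s-1}\|=O(\zeta)<1$, so $\phi_t$ also lies in the ball. By induction, these bounds hold with $t=T$.

The derivative bounds now give $\sum_{s\le T}\|J_s-J_{s-1}\|=O(\zeta)$. Let $Z^{(s)}$ be $Z$ with its first $s-1$ columns set to zero. Then
$$H-J_0Z=\sum_s(J_s-J_{s-1})Z^{(s)}$$
has norm $O(\zeta\|Z\|)$. With (6), this proves both bounds on $H$.

Finally, $U_{tt}=\|a_0\|^2+O(\zeta)$. The off-diagonal part of row $s$ of $U$ has norm $O(\alpha_s\|H\|)$, and these norms sum to $O(\zeta)$. $\square$

**Proposition 4 (main result).** *Fix $\epsilon\in(0,1)$, $L\ge2$ and $\lambda>1$, and assume (5).*

*(a) Let the upper layers be normalized, and let $B_0$ be Gaussian with $\nu^2\omega\to\infty$. If $\lambda<\epsilon^{-2}$ and $T\le\lambda l$, then the protocol is $(\epsilon,e^{-\Omega(l)})$-hard.*

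*(b) Let the upper layers be regular, and let $B_0$ be any matrix independent of the data with $\|B_0\|\le2\nu$. Let $T=\lceil\lambda l\rceil$. With probability $1-e^{-\Omega(l)}$, a polynomial-time attacker reading only $w_0,\dots,w_T$ achieves*
$$\min_t\|\hat x_t-x_t\|^2\le\frac lT+o(1),\qquad\frac1T\sum_t\|\hat x_t-x_t\|^2\le\frac{2l}T+o(1).$$
*In particular, this attacker succeeds if $\lambda>\epsilon^{-2}$.*

*Proof.* **Hardness.** Appending iterations only helps the attacker, and sufficiently small additional learning rates preserve (5). So we may assume $T=\lfloor\lambda l\rfloor$. Each event used below fails with probability $e^{-\Omega(l)}$.

By (F1), $\|B_0\|\le2\nu$. Also $\bar\alpha/\nu\le\zeta/(\nu^2\omega)\to0$. Thus Prop. 3 gives
$$\|U-I\|=o(1),\qquad\|H-J_0B_0X\|=o(\nu\omega).\tag{7}$$

The column of $C$ belonging to $w_0$ is $(\nu a_0,0)$. The difference between the columns for $w_t$ and $w_{t-1}$ is $\eta_t(\nu h_t,Ue_t)$. Hence
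$$r_t^2=\min_{v\in\mathbb R^T,\ \beta\in\mathbb R}\ \nu^2\|Hv+\beta a_0\|^2+\|e_t-Uv\|^2.\tag{8}$$
Fix $t$ and a minimizer $(v,\beta)$. Since $r_t\le1$, we have $\|v\|\le3$ and $\|Hv+\beta a_0\|\le1/\nu=o(\nu\omega)$.

The matrix $J_0$ is a sum of positive semidefinite terms, one per upper layer. The term for $W_2$ is $\|W_L\cdots W_3\|^2I$, where an empty product equals $1$. Normalization gives $1=\|a_0\|\le\|W_L\cdots W_3\|$, so $J_0\succeq I$.

Choose $\Pi\in\mathbb R^{(l-2)\times l}$ with orthonormal rows orthogonal to both $a_0$ and $J_0^{-1}a_0$. Put $F=\Pi B_0X$. Applying the contraction $\Pi J_0^{-1}$ to $Hv+\beta a_0$ and using (7), we obtain
$$\|Fv\|=o(\nu\omega).\tag{9}$$

Given $X$, the matrix $F(X^TX)^{-1/2}$ has i.i.d. $\mathcal N(0,\nu^2/d)$ entries. Because $\lambda>1$, (F1) shows that all $l-2$ singular values of $F$ are $\Omega(\nu\omega)$. Let $P$ be the orthogonal projector onto the row space of $F$. Then (9) implies $\|Pv\|=o(1)$, and uniformly in $t$,
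$$r_t\ge\|P(e_t-Uv)\|\ge\|Pe_t\|-o(1).$$

The law of $X$ is invariant under right multiplication by orthogonal matrices. So the row space of $F$ is uniformly distributed, and $\|Pe_t\|^2$ has the law of $\chi^2_{l-2}/(\chi^2_{l-2}+\chi^2_{T-l+2})$ with independent chi-square variables. Choose a constant $\theta\in(0,1/2]$ with $(1-\theta)^2\lambda^{-1/2}>\epsilon$. Chi-square concentration and a union bound give $r_t\ge(1-\theta)\lambda^{-1/2}$ for every $t$. Since $k=O(l)=o(d)$, Prop. 1(a) completes the proof of (a).

**Attack.** Let $u_t$ be the unit vector along the component of $w_t-w_{t-1}$ orthogonal to all the other increments. The attacker outputs
$$\hat x_t=\rho u_t,\qquad\rho=\sqrt{1-l/T}.$$

Set $\Psi=[E,\ XU/\|a_0\|^2]$. By Prop. 3, its singular values are $1+o(1)$, and $\|\Psi e_{l+t}-x_t\|=o(1)$ uniformly in $t$. By (4),
$$Y/\|a_0\|^2=\Psi M,\qquad M=\begin{pmatrix}R\\I_T\end{pmatrix}$$
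for some $R\in\mathbb R^{l\times T}$. In particular, $Y$ is injective.

Let $p_t$ be the least-norm solution of $M^T\Psi^Tp=e_t$. It lies in the range of $Y$, is orthogonal to $y_s$ for $s\ne t$, and has positive inner product with $y_t$. Therefore $u_t=p_t/\|p_t\|$.

Let $q_t=M(I+R^TR)^{-1}e_t$ be the least-norm solution of $M^Tq=e_t$. Put $\tau_t=((I+R^TR)^{-1})_{tt}\in(0,1]$. Then $\|q_t\|^2=(q_t)_{l+t}=\tau_t$.

The vector $\Psi(\Psi^T\Psi)^{-1}q_t$ solves the first system, and $\Psi^Tp_t$ solves the second. By minimality, both $\|p_t\|$ and $\|\Psi^Tp_t\|$ equal $(1+o(1))\sqrt{\tau_t}$. Since $q_t$ is orthogonal to the kernel of $M^T$,
$$\|\Psi^Tp_t-q_t\|^2=\|\Psi^Tp_t\|^2-\tau_t=o(\tau_t).$$
Reading coordinate $l+t$ and dividing by $\|p_t\|$ gives $\langle u_t,x_t\rangle=\sqrt{\tau_t}+o(1)$. Consequently, uniformly in $t$,
$$\|\hat x_t-x_t\|^2=1+\rho^2-2\rho\sqrt{\tau_t}+o(1).$$

As $R$ has rank at most $l$, we have $\sum_t\tau_t\ge T-l=\rho^2T$. Some $t$ therefore has $\tau_t\ge\rho^2$, and its squared error is at most $1-\rho^2+o(1)=l/T+o(1)$. Using $\sqrt{\tau_t}\ge\tau_t$, the average squared error is at most $1+\rho^2-2\rho^3+o(1)$. This is at most $2l/T+o(1)$, because $\rho^3\ge1-\tfrac32\,l/T$. $\square$

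**Remarks.** Part (b) applies to the initialization in (a), so the threshold $l/\epsilon^2$ is exact, including its constant. A scale $\nu$ satisfying (5) and the hypothesis of (a) exists whenever $\bar\alpha=o((d/l)^{1/4})$: take $\nu=\bar\alpha^{-1/2}\omega^{-3/4}$. For example, any constant learning rate is allowed when $l=o(d^{1/5})$.

Some condition on the scale is necessary. If $\nu^2\omega\to0$, then (4) and Prop. 3 give $\|Y-\|a_0\|^2X\|=o(1)$, so normalizing $w_1-w_0$ already recovers $x_1$ to error $o(1)$. This includes the usual initialization with variance $1/d$.

We next show that greater width cannot protect long runs at small learning rates.

**Proposition 5.** *There is an absolute constant $c_1$ with the following property. Fix any widths, any depth, any initialization with $a_0\ne0$, and any $T\ge c_1d$. For all sufficiently small learning rates, with probability $1-O(e^{-d/c_1})$, a polynomial-time attacker achieves*
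$$\frac1T\sum_t\|\hat x_t-x_t\|^2\le c_1\Big(\frac dT+\frac1d\Big).$$

*Proof.* The attacker forms $\Delta_t=(w_t-w_{t-1})/\alpha_t$ and outputs the unit vector along $(\sum_s\Delta_s\Delta_s^T)^{-1/2}\Delta_t$. As the learning rates tend to zero, (4) gives
$$\Delta_t\to\chi(x_t)\,\Theta x_t,\qquad\chi(x)=1-\sigma(w_0^Tx),\qquad\Theta=\|a_0\|^2I+B_0^TJ_0B_0\succ0.$$
Almost surely the output is continuous at this limit. It therefore suffices to analyze the limit, at the cost of a larger constant and an additional failure probability $e^{-d}$.

Since $\chi(x)+\chi(-x)=1$, the even part of $\chi^2$ lies in $[1/4,1/2]$. Define
$$S=\frac d{T\,\mathbb E\chi^2}\sum_t\chi(x_t)^2x_tx_t^T.$$
The function $\chi$ depends on one direction only. So $\mathbb ES$ has $d-1$ eigenvalues equal to $1$ and one in $[1/2,2]$. By (F3), with the required probability, $S\succeq I/4$ and $\|S-I\|_F^2=O(d^2/T+1)$.

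The limiting output is the unit vector along $\Xi x_t$, where $\Xi=(\Theta S\Theta)^{-1/2}\Theta$. We have $\Xi^T\Xi=S^{-1}$. As a product of two positive definite matrices, $\Xi$ has positive eigenvalues. Hence $\operatorname{tr}\Xi\ge d+\ln\det\Xi=d-\frac12\ln\det S$. If $s_i$ are the eigenvalues of $S$, then
$$\|\Xi-I\|_F^2\le\sum_i\Big(\frac1{s_i}-1+\ln s_i\Big)\le\sum_i\frac{(s_i-1)^2}{s_i}=O\Big(\frac{d^2}T+1\Big).$$
By (F1), $\|X\|^2=O(T/d)$, so $\frac1T\sum_t\|\Xi x_t-x_t\|^2=O(d/T+1/d)$.

After normalization, the error is at most $2\|\Xi x_t-x_t\|+|\|x_t\|-1|$. The function $(\sum_t(\|x_t\|-1)^2)^{1/2}$ is $1$-Lipschitz in $X$ and has second moment at most $2T/d$. By Gaussian concentration, it is $O(\sqrt{T/d})$ except with probability $e^{-T}$. $\square$

Both attacks exploit the reuse of one secret matrix. The refreshed protocol limits this reuse.

**Proposition 6.** *Suppose the block length, learning rates, upper layers and scale $\nu$ satisfy the hypotheses of Prop. 4(a). Then the refreshed protocol with $b$ blocks is $(\epsilon,\,b\,e^{-\Omega(l)})$-hard.*

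*Proof.* Fix a block and condition on all earlier blocks, which fixes $\bar w$. Later blocks use fresh samples and fresh matrices, and depend on this block only through its last release. An attacker can simulate them, so we may ignore them.

Define $\Phi$ using $B'$ in place of $B_0$, and process $\bar w$ as one more public vector. Equation (2) and the proof of Prop. 1 then hold with $(I-a_0a_0^T)A$ in place of $A$. The residual is still given by (8), because minimizing over $\beta$ projects out $a_0$.

The block's initial matrix satisfies $\|B_0\|^2\le\|\bar w\|^2+\|B'\|^2\le4\nu^2$ except with probability $e^{-\Omega(d)}$, so Prop. 3 applies. Also $\Pi B_0=\Pi B'$, so $F$ has the same law as before. The proof of Prop. 4(a) thus applies, uniformly in $\bar w$. A union bound over the blocks finishes the argument. $\square$

### 4.4 Privacy under a Partially Private Discriminator

We return to the general protocol of Sec. 3.1, with arbitrary means $\mu_s$ and with both authentic and generated inputs in the discriminator's batches.

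Let the discriminator be a fully connected Leaky-ReLU network of any depth $L\ge2$, with negative slope in $(0,1)$. The first-layer biases start at zero, and the remaining coordinates of $\phi_0$ have a joint density. The generator is trained by gradient descent. We assume it is continuous in its parameters, with locally bounded gradients.

Fix the initial generator and the latent vectors. Let $\xi_1,\dots,\xi_n$ be the outputs of the *initial* generator on the latent vectors used for releases. We call them *$\gamma$-separated* if, for every $j$,
$$\operatorname{dist}\big(\xi_j,\operatorname{span}\{\xi_i:i\ne j\}\big)\ge\gamma\|\xi_j\|>0.$$

**Proposition 7.** *Let $\epsilon\in(0,1)$, $\theta=(1-\epsilon)/2$ and $k\le c_0\theta^2d$. Suppose the $\xi_j$ are $\gamma$-separated and $n\le\gamma l/(2\pi)$. Then there is $\alpha_0>0$ such that, if all learning rates of both players are at most $\alpha_0$, P2 with one private layer is $(\epsilon,\delta)$-hard with*
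$$\delta=2e^{-\gamma l/(8\pi)}+3e^{-c_0\theta^2d}.$$

*Proof.* Let $A^0$ be the matrix $A$ obtained when all learning rates are zero. We show that $A^0$ is injective with high probability, and then pass to positive learning rates.

*The first layer.* Let $M_{ij}$ be the activation slope of first-layer unit $i$ at $\xi_j$. The rows of $M$ are i.i.d. Fix $v\in\mathbb R^n$ and $j$ with $v_j\ne0$. Consider the reflection that negates the component of $\xi_j$ orthogonal to the other $\xi_i$. It fixes those vectors and moves $\xi_j$ through an angle of at least $2\arcsin\gamma\ge2\gamma$.

With probability at least $2\gamma/\pi$, a Gaussian weight vector and its reflection thus produce rows that differ exactly in coordinate $j$. These two rows cannot both be orthogonal to $v$, and they have the same law. So a row of $M$ has nonzero inner product with $v$ with probability at least $\gamma/\pi$.

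While the rank is below $n$, each new row therefore increases it with conditional probability at least $\gamma/\pi$. Since $\gamma l/\pi\ge2n$, the Chernoff bound shows that $M$ has rank $n$ except with probability $e^{-\gamma l/(8\pi)}$.

*The upper layers.* Fix $B_0$ for which $M$ has rank $n$. Column $j$ of $A^0$ is
$$\operatorname{diag}(Me_j)\,W_2^TS_{2,j}W_3^T\cdots S_{L-1,j}W_L^T,$$
where the $S_{i,j}$ are diagonal matrices of nonzero slopes. For each of the finitely many choices of these matrices, $\det((A^0)^TA^0)$ is a polynomial in the upper weights.

This polynomial is nonzero. Indeed, setting $W_2=e_1\mathbf 1^T$ and $W_i=e_1e_1^T$ for $i>2$ makes column $j$ a nonzero multiple of $Me_j$. The weights have a density, so almost surely none of these polynomials vanishes, and $A^0$ is injective.

*Positive learning rates.* Almost surely, no initial pre-activation at any $\xi_j$ is zero. The run has finitely many steps and locally bounded gradients. As the largest learning rate tends to zero, all parameters therefore converge to their initial values. It follows that $A\to A^0$ and that $\Lambda$ stays bounded.

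On the event that $A^0$ is injective, (3) gives $\min_sr_s\to1$. We have $1-\theta>\epsilon$. So for small enough $\alpha_0$, the inequality $(1-\theta)\min_sr_s>\epsilon$ fails with probability at most $2e^{-\gamma l/(8\pi)}$. Prop. 1(a) completes the proof. $\square$

**Remarks.** The analysis of P2 in [11] uses three private layers and a computational assumption, and addresses attacks that first learn those layers. Within its horizon, Prop. 7 uses one private layer and covers every attacker. Small learning rates alone would not give this conclusion, as Props. 4(b) and 5 show.

## 5 Conclusion

We characterized the optimal reconstruction error when a secret first layer is used to release input gradients. For the linear model of [11], at every depth, the protection lasts $(1+o(1))\,l/\epsilon^2$ iterations, and resampling extends it to exponentially many. For deep Leaky-ReLU networks, one private layer protects a number of releases proportional to its width.

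**Limitations.** We assume independent Gaussian private components, one use of each sample, a fully connected first layer, and exact arithmetic. The sharp threshold is proved for linear discriminators with $l=o(d)$, centered data, and updates driven by authentic samples only. The learning-rate thresholds in Props. 5 and 7 are not explicit. Our bounds do not certify the MNIST or CelebA configurations of [11], and we make no claim about how large initializations or refreshes affect generation quality.

**Future work.** It remains to find the exact horizon for nonlinear discriminators, and a refresh that preserves their function.

## References

[1] S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

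[3] M. Cairney-Leeming, S. Bombari, and M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.

[4] J. Geiping, H. Bauermeister, H. Dröge, and M. Moeller. Inverting gradients: How easy is it to break privacy in federated learning? *NeurIPS*, 2020.

[5] C. Guo, B. Karrer, K. Chaudhuri, and L. van der Maaten. Bounding training data reconstruction in private (deep) learning. arXiv:2201.12383, 2022.

[6] Y. Hao, Y. Cao, and L. Mou. Flora: Low-rank adapters are secretly gradient compressors. *ICML*, 2024.

[7] Y. Hu, J. Düngler, B. Schölkopf, and A. Sanyal. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, 2026.

[8] B. Liu, J. Ouyang, H. Xu, V. Q. Ulitzsch, P. Yu, Y. Zhao, and M. Li. Hiding directions, leaking structure: Breaking ArrowCloak through low-rank structure. arXiv:2608.21615, 2026.

[9] K. Liu, C. Giannella, and H. Kargupta. An attacker's view of distance preserving maps for privacy preserving data mining. *PKDD*, 2006.

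[10] S. Liu, Z. Wang, Y. Chen, and Q. Lei. Data reconstruction attacks and defenses: A systematic evaluation. arXiv:2402.09478, 2024.

[11] T. S. Nguyen, Y. Ren, G. Nie, and N. Trieu. Achieving data reconstruction hardness and efficient computation in multiparty minimax training. *Proceedings on Privacy Enhancing Technologies* 2025(3), 44–60.

[12] A. Semenov, P. Zmushko, A. Pichugin, and A. Beznosikov. Just a simple transformation is enough for data protection in vertical federated learning. arXiv:2412.11689, 2024.

[13] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[14] Z. Wang, J. D. Lee, and Q. Lei. Reconstructing training data from model gradient, provably. arXiv:2212.03714, 2022.

[15] P. Ye, Z. Jiang, W. Wang, B. Li, and B. Li. Feature reconstruction attacks and countermeasures of DNN training in vertical federated learning. arXiv:2210.06771, 2022.
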